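# Two-Sample Thompson Sampling: A Logarithmic Competitive Ratio for Mistakes in Bayesian Bandits with Simultaneous Poisson Resets

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study $K$-armed bandits in which, with probability $\lambda$ per round, the reward distributions of all arms are redrawn together from a prior, independently of the past. The player knows the prior and $\lambda$ but does not see the changes. We propose `TS-2S`, which draws two posterior samples, plays their best arm if they agree on it, and otherwise plays a uniformly random arm. For every prior and horizon, its expected number of mistakes (plays of a non-optimal arm) is at most $CK\ln(e/\lambda)$ times that of the Bayes-optimal policy, where $C$ is universal. The arms may be dependent, their distributions are arbitrary, and any criterion may define the optimal arm. For two arms, `TS-2S` is ordinary Thompson sampling (TS) with the exact posterior. We then give two case studies. For Lipschitz criteria with a gap, `TS-2S` attains a Kolmogorov–Smirnov (KS) detection bound without running a test. With three independent arms, ordinary TS can make a factor of order $\lambda^{-1/4}/\ln(1/\lambda)$ more mistakes than the optimum.

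**Impact Statement—** An actively adaptive bandit algorithm requires a test statistic, window lengths, a threshold and an exploration rate. In the reset model with a known prior and change rate, we show that no choice of these ingredients makes fewer mistakes than one simple sampling rule, beyond a factor $O(K\ln(e/\lambda))$. The guarantee covers risk-aware and risk-constrained definitions of the optimal arm.

**Index Terms—** Multi-armed bandits, Thompson sampling, change detection, Kolmogorov–Smirnov test, competitive analysis.

## I. Introduction

In a non-stationary multi-armed bandit, the player must find the optimal arm and also notice when that finding has expired. Ghatak, Mohanty and Rahman [1] studied two arms that change simultaneously at Poisson times. They observed that a change can be visible in a reward distribution while invisible in its mean. They therefore combined TS [2] with a KS test in place of a comparison of means.

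Their observation raises the question of which detector is best. Another statistic may see changes that the KS test misses. A poor arm may be worth playing because it reveals changes, and it may pay to collect reference samples long before they are needed. The Bayes-optimal policy weighs all of these options, but computing it means solving a partially observed control problem. In this work, we show that a rule with no detector and no planning comes close to that policy for every prior.

**Related Work:** Worst-case regret under abrupt changes has been studied extensively [3]–[7]. Komiyama et al. [8] dispense with forced exploration when all means move in a coordinated way, and Alami et al. [9] treat risk criteria. These guarantees hold over classes of environments and do not compare an algorithm with the best policy for a given prior.

Mellor and Shapiro [10] proposed TS with a change-point posterior, without a regret bound. Min and Russo [11] bound the regret of TS through the entropy rate of the optimal arm. This gives order $\sqrt{K\lambda}$ per round, up to logarithms, but does not reflect how visible the changes are. Liu et al. [12] show that TS can perform poorly in general non-stationary environments. Guha et al. [13] approximate the optimal *reward* in certain restless bandits, which does not bound the ratio of mistakes.

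The closest results are those of Guha and Munagala [14] and Sellke and Valiant [15]. The latter prove the conjecture of [14] that TS makes at most twice the mistakes of any policy, for independent arms that evolve only when played. Both conditions fail here: unplayed arms change, and the common change times make the arms dependent. Our contributions are as follows.

- For simultaneous resets with a known prior and rate, we prove that `TS-2S` makes at most $CK\ln(e/\lambda)$ times the optimal expected number of mistakes (Theorem 1). There is no additive term and no regularity condition on the prior. For $K=2$, this is a theorem about TS itself.
- For criteria that are Lipschitz in the Kolmogorov distance and have a gap, we derive an explicit bound in terms of how far the optimal arm's distribution moves at a change (Proposition 1).
- We show that Theorem 1 fails for ordinary TS with three independent arms (Proposition 2). The cause is an arm whose variance changes while its mean stays fixed.

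Several ingredients have precedents. Exploring when two posterior samples disagree is the idea of query by committee [16]. Our analysis runs copies of a competing policy on the player's data, as in offline replay and delayed-feedback reductions [17], [18]. We schedule the copies on dyadic scales, in the spirit of [4], [5]. Conditional probability bounds are turned into a bound on the mean by a stopping argument of John–Nirenberg type [19].

## II. The Non-Stationary Bandit Setting

There are $K\ge2$ arms and a hidden state $\theta\in\Theta$ with prior $\Pi$. In state $\theta$, arm $a$ produces an outcome with law $P_{\theta,a}$, and the optimal arm is $a^*(\theta)$. All spaces are standard Borel and all maps are measurable. Otherwise these objects are arbitrary. For example, $a^*(\theta)$ may maximize the mean, a mean-variance score, or the mean subject to a risk limit.

Round $1$ is a *change*, and each later round is a change independently with probability $\lambda\in(0,1]$. This is the discrete-time form of Poisson arrivals. At a change, $\theta_t$ is drawn from $\Pi$ independently of the past. Otherwise $\theta_t=\theta_{t-1}$. In round $t$, the player selects $A_t$ and observes a new outcome $Y_t\sim P_{\theta_t,A_t}$. The player knows the model but sees neither the states nor the changes.

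In [1], the new means are increments of the old ones, whereas we use independent resets, as in [10]. Remark 1 shows that arbitrary dependence between successive states cannot be allowed.

**Mistakes and Regret:** Write $a_t^*=a^*(\theta_t)$, and define
$$
\mathcal M_T(\pi)=\mathbb E\sum_{t=1}^T\mathbf 1\{A_t\ne a_t^*\},
\qquad
\mathcal M_T^*=\inf_\pi\mathcal M_T(\pi).
$$
The infimum is over all randomized policies, which may know $T$. Let $a_0$ be an arm that is most likely to be optimal under $\Pi$, and let $p_0=\Pi(a^*\ne a_0)$. At a change, the state is independent of the action, so
$$
\mathcal M_T^*\ge p_0\bigl(1+\lambda(T-1)\bigr).\tag{1}
$$
Thus, when $p_0>0$, mistakes grow linearly under every policy, and the question is the slope.

Suppose, as in [1], that the gap of every non-optimal arm lies in an interval $[\underline\Delta,\overline\Delta]\subset(0,\infty)$. Then expected regret lies between $\underline\Delta\mathcal M_T$ and $\overline\Delta\mathcal M_T$.

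## III. Two-Sample TS Framework

**Algorithm 1: `TS-2S`**

1. Initialize the belief $\nu_1=\Pi$.
2. For $t=1,2,\dots$:
   - Draw $\theta',\theta''$ independently from $\nu_t$.
   - If $a^*(\theta')=a^*(\theta'')$, play this arm. Otherwise play a uniformly random arm.
   - Condition $\nu_t$ on the outcome to obtain $\nu_t^+$, and set $\nu_{t+1}=(1-\lambda)\nu_t^++\lambda\Pi$.

For finite $\Theta$, a round takes $O(|\Theta|+K)$ arithmetic operations and likelihood evaluations.

Let $\mathcal F_t$ contain the actions and outcomes before round $t$. For the analysis, it also contains independent uniform variables $U_1,\dots,U_t$ that the algorithm does not use. Put
$$
p_t(a)=\mathbb P(a_t^*=a\mid\mathcal F_t),
\qquad
d_t=1-\sum_ap_t(a)^2 .
$$
Here $d_t$ is the probability that the two samples disagree. Arm $a$ is played with probability
$$
q_t(a)=p_t(a)^2+d_t/K.\tag{2}
$$
For $K=2$, this gives $q_t=p_t$, which is ordinary TS. In general, for every arm $a$,
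$$
1-\max_{a'}p_t(a')\le d_t\le2\bigl(1-p_t(a)\bigr).\tag{3}
$$
The action is independent of the state given $\mathcal F_t$, so
$$
\mathbb P(A_t\ne a_t^*\mid\mathcal F_t)
\le\sum_ap_t(a)^2\bigl(1-p_t(a)\bigr)+d_t\le2d_t.\tag{4}
$$
It therefore suffices to bound $\sum_t d_t$.

**Implicit Change-point Detection:** We compare `TS-2S` with a policy $\pi$ by letting a copy of $\pi$ take a step whenever the player happens to select the arm it requests. The difficulty is that the environment keeps changing while the copy waits. From the copy's point of view, changes accumulate at its exploratory steps, where $\pi$ may be defenseless against them. We avoid this by launching many copies from randomly chosen earlier histories. These copies act as change detectors, and they exist only in the proof.

## IV. Theoretical Bounds

The symbols $C$ and $c$ denote positive universal constants that may vary between occurrences. We write $\Pi f=\int f\,d\Pi$ and set
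$$
\eta=\tfrac1{100},\qquad
H=\min\{\lfloor\eta^3/\lambda\rfloor,\lfloor T/2\rfloor\},\qquad
J=1+\lfloor\log_2H\rfloor .
$$
We assume $H\ge1$ until Theorem 1. The process continues beyond round $T$.

Stopping times refer to $(\mathcal F_t)$, and statements about them hold on the event that they are finite. Let $\mathcal G_t$ be $\mathcal F_t$ together with all states and changes through round $t$. Given $\mathcal G_t$, the action $A_t$ has law $q_t$.

For bounded $f\ge0$, the process $X_t=\mathbb E[f(\theta_t)\mid\mathcal F_t]$ satisfies $\mathbb E[X_{t+1}\mid\mathcal F_t]\le X_t+\lambda\Pi f$. Hence, for a stopping time $u$, the process $X_{u+j}+\lambda(H-j)\Pi f$, $0\le j\le H$, is a nonnegative supermartingale. The maximal inequality gives
$$
\mathbb P\Bigl(\max_{u\le t<u+H}X_t>x\Bigm|\mathcal F_u\Bigr)
\le\frac{X_u+\eta^3\Pi f}{x}.\tag{5}
$$

First, we describe a competitor by its performance under at most one change.

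**Definition 1.** Fix a deterministic policy $\pi$. Let $L_m(h,\theta)$ be its expected number of mistakes in $m$ further steps from history $h$, in the fixed state $\theta$. Let $h_v^\circ$ be its history after $v$ steps from the empty history in that state. Define
$$
B(\theta)=L_{2H}(\varnothing,\theta),\qquad
R(h)=\int L_H(h,\theta')\,\Pi(d\theta'),
$$
$$
\Psi(\theta)=B(\theta)+\lambda\,\mathbb E_\theta\sum_{v=0}^{H-1}R(h_v^\circ),
\qquad
\Lambda=\Pi\Psi .
$$

The quantity $R(h)$ is the cost of recovering from a change that occurs at history $h$. It depends on $h$ alone, regardless of how $h$ was produced. This is where independent resets are essential.

**Lemma 1.** *If $p_0>0$, there is a deterministic policy $\pi$ such that*
$$
\Lambda\le4\mathcal M_{2H}(\pi),
\qquad
\lceil T/H\rceil\,\mathcal M_{2H}(\pi)\le C\mathcal M_T^* .
$$

*Proof:* By fixing the random seed of a nearly optimal policy, choose $\pi$ with $\mathcal M_{2H}(\pi)\le2\mathcal M^*_{2H}$.

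With probability at least $1/2$, rounds $2,\dots,2H$ contain no change. For each $1\le v<H$, with probability at least $\lambda/2$ their only change is in round $v+1$. These events are disjoint, so
$$
\mathcal M_{2H}(\pi)\ge\tfrac12\bigl(\Lambda-\lambda R(\varnothing)\bigr)\ge\Lambda/4,
$$
where we used $R(\varnothing)\le\Lambda$ and $\lambda\le1/2$.

Clearly $\mathcal M_T^*\ge\mathcal M_{2H}^*$, which proves the second claim when $H=\lfloor T/2\rfloor$. Otherwise $\lambda H\ge\eta^3/2$. Take $\lfloor T/(4H)\rfloor$ disjoint intervals of length $4H$. The first half of each contains a change with probability at least $1-(1-\lambda)^{2H}\ge\lambda H$. The $2H$ rounds starting at the first such change form a new instance, independent of the past. Consequently,
$$
\mathcal M_T^*\ge\max\bigl\{1,\tfrac12\eta^3\lfloor T/(4H)\rfloor\bigr\}\,\mathcal M_{2H}^*. \qquad\blacksquare
$$

Lemmas 2–5 hold for every deterministic $\pi$.

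**Definition 2.** A *copy* of $\pi$ is launched at a stopping time $\tau$ with an $\mathcal F_\tau$-measurable history. When its history is $h$, it *requests* the arm $\pi(h)$. If $A_t=\pi(h)$, it takes a *step* by appending $(A_t,Y_t)$ to $h$. Otherwise it waits. The step is *wrong* if $A_t\ne a_t^*$. Copies do not affect the player.

**Lemma 2.** *Launch a copy at $\tau$ from $h$. Among its first $m$ steps, let $N$ count the wrong steps taken before the first change after $\tau$. Then $\mathbb E[N\mid\mathcal G_\tau]\le L_m(h,\theta_\tau)$.*

*Proof:* Suppose the copy has taken $k\le m$ steps and has history $h'$. Consider the number of wrong steps so far plus $L_{m-k}(h',\theta_\tau)$. Waiting leaves this quantity unchanged. A step preserves its conditional mean, because
$$
L_j(h',\theta)=\mathbf 1\{\pi(h')\ne a^*(\theta)\}
+\mathbb E_{Y\sim P_{\theta,\pi(h')}}L_{j-1}\bigl((h',\pi(h'),Y),\theta\bigr).
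$$
At the first change, drop the nonnegative $L$ term and stop counting. The resulting process is a bounded supermartingale, and the claim follows. $\blacksquare$

Next, we define a budget that the player can observe:
$$
Q_t=\min\{x\ge0:\mathbb P(\Psi(\theta_t)>x\mid\mathcal F_t)\le\eta^3\},
$$
$$
\bar B_t=\mathbb E[B(\theta_t)\mid\mathcal F_t],
\qquad
V_t=KJQ_t+\bar B_t+\Lambda .
$$
Call round $t$ *confident* if $\max_ap_t(a)\ge1-\eta^2$. The following lemma bounds the time needed to become confident.

**Lemma 3.** *Let $u$ be a stopping time. Let $u'$ be the first confident round in $[u,u+H)$, or $u+H$ if there is none. Then*
$$
\mathbb P(u'-u>CV_u\mid\mathcal F_u)\le1/10 .
$$

*Proof:* Condition on $\mathcal F_u$. Let $E_t$ be the event that $\Psi(\theta_u)\le Q_u$ and that there is no change in $(u,t]$. The process $\mathbb P(E_t^c\mid\mathcal F_t)$ is a submartingale with mean at most $2\eta^3$ for $t\le u+H$. Let $\kappa$ be the first round in which it exceeds $\eta^2/2$. Doob's inequality gives $\mathbb P(\kappa\le u+H)\le4\eta$.

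Launch a copy at $u$ from the empty history, and let $b_t$ be its request. For $t<u'\wedge\kappa$, the definitions together with (2) and (3) give
$$
\mathbb P(E_t,\ b_t\ne a_t^*\mid\mathcal F_t)\ge\eta^2/2,
\qquad
q_t(b_t)\ge\eta^2/K .
$$
By Lemma 2,
$$
\frac{\eta^4}{2K}\,\mathbb E[u'\wedge\kappa-u]
\le\mathbb E\bigl[B(\theta_u)\mathbf 1_{E_u}\bigr]\le Q_u .
$$
Markov's inequality now gives $u'-u\le2KQ_u/\eta^5$, except with probability $5\eta$. $\blacksquare$

The main step is to bound the disagreement that follows a confident round.

**Lemma 4.** *If $u$ is a stopping time, then on the event that round $u$ is confident,*
$$
\mathbb P\Bigl(\sum_{t=u}^{u+H-1}d_t>CV_u\Bigm|\mathcal F_u\Bigr)\le1/10 .
$$

*Proof:* Condition on $\mathcal F_u$, and relabel the rounds so that $u=1$. Let $g$ be the arm with $p_u(g)\ge1-\eta^2$.

*Step 1: Construction.* We first build a *reference* run of $\pi$ from the empty history. Its $k$th request for arm $a$ is answered by the $k$th outcome of $a$ observed from round $u$ onward. Unlike a copy, the reference can therefore use stored outcomes. Denote its histories by $h_0,\dots,h_{H-1}$. We say that $h_v$ is *available* in round $t$ if all the outcomes it needs were observed before $t$.

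Until the first change after $u$, we may generate outcomes by reading $K$ independent i.i.d. lists with laws $P_{\theta_u,a}$. Running $\pi$ on these lists produces histories $h_v^\circ$. Given $\mathcal G_u$, they have the law in Definition 1. If $h_v$ is available in round $t$ and there is no change in $(u,t]$, then $h_v=h_v^\circ$.

For each of the $J$ powers of two $n\le H$, *stage $n$* consists of the rounds in $[n,2n)\cap[1,H]$. It *opens* in its first round $\tau_n$ in which $h_{\lfloor n/2\rfloor}$ is available, with $\tau_n=\infty$ if there is no such round. In particular, $\tau_1=u$. Put
$$
I_n=\{\lfloor n/4\rfloor,\dots,\lfloor n/2\rfloor\}.
$$
Then $|I_n|\ge n/4$, and every integer belongs to at most two of these sets.

A *block* of stage $n$ is an interval $[i,i+m)\subseteq[n,2n)$, where $m$ is a power of two dividing $i$. We launch two kinds of copies.

- At each finite $\tau_n$, a *fresh copy* starts from the empty history. It lives through round $H$.
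- For each block $[i,i+m)$ with $\tau_n\le i\le H$, a *detector* starts in round $i$ from $h_v$, where $v$ is drawn uniformly from $I_n$ using $U_i$. It lives during that block.

Let $\kappa$ be the first round $t\le H$ in which one of the following holds, or $H+1$ if there is none:

(a) $p_t(g)<1-\eta$;

(b) $g$ was played in fewer than half of the rounds $1,\dots,t-1$;

(c) $\lambda\sum_{v:\,h_v\text{ available}}R(h_v)>Q_u/\eta$.

A round $t<\kappa$ is *blocked* if its stage has not opened, or if a live copy requests an arm other than $g$. The other rounds before $\kappa$ are *clear*. This classification is $\mathcal F_t$-measurable.

*Step 2: Blocked rounds.* In a round $t<\kappa$ of stage $n$, at least $\lfloor n/2\rfloor$ outcomes of $g$ have been observed, by (b). If the stage has not opened, the reference has taken fewer than $\lfloor n/2\rfloor$ steps. It must therefore be waiting for another arm. Thus in every blocked round we can choose, measurably with respect to $\mathcal F_t$, an arm $b_t\ne g$ requested by the reference or by a live copy.

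Let $G=\{a_u^*=g,\ \Psi(\theta_u)\le Q_u\}$. Let $E_t\in\mathcal G_t$ be the event that $G$ holds and that there is no change in $(u,t]$. By (2),
$$
\mathbb E\sum_{t\text{ blocked}}\mathbf 1_{E_t}d_t
\le K\,\mathbb E\sum_{t\text{ blocked}}\mathbf 1\{E_t,\ A_t=b_t\}.\tag{6}
$$
Each round counted on the right supplies a new wrong step, in state $\theta_u$, to the reference or to a copy. We bound the expected number of these steps given $\mathcal G_u$.

The reference contributes at most $B(\theta_u)$. By Lemma 2, the fresh copies contribute at most $JB(\theta_u)$.

For the detectors, let $\beta_k$ be the probability that step $k$ of $\pi$, run from the empty history in state $\theta_u$, is wrong. A detector of length $m$ in stage $n$ contributes only if no change occurs between $u$ and its launch. In that case it starts from $h_v^\circ$. By Lemma 2, its contribution is at most
$$
\frac1{|I_n|}\sum_{v\in I_n}\mathbb E[L_m(h_v^\circ,\theta_u)\mid\mathcal G_u]
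=\frac1{|I_n|}\sum_{v\in I_n}\sum_{k=v+1}^{v+m}\beta_k
\le\frac{4m}{n}\sum_{n/4<k\le2n}\beta_k .
$$
There are at most $n/m$ such detectors and at most $J$ values of $m$. Each $k$ lies in $(n/4,2n]$ for at most three values of $n$. Hence all detectors together contribute at most $12JB(\theta_u)$.

Since $B(\theta_u)\le Q_u$ on $G$, inequality (6) gives
$$
\mathbb E\sum_{t\text{ blocked}}\mathbf 1_{E_t}d_t\le14KJQ_u.\tag{7}
$$

*Step 3: Clear rounds.* Before $\kappa$, we have $q_t(g)\ge(1-\eta)^2\ge1/2$. Therefore, by (3),
$$
\mathbb E\sum_{t\text{ clear}}d_t
\le4\,\mathbb E\sum_{t\text{ clear}}\mathbf 1\{A_t=g\ne a_t^*\}.\tag{8}
$$
In each round counted on the right, *every* live copy takes a wrong step. We charge the round to one live copy that has experienced no change since its launch. Suppose that $t$ is in stage $n$, and let $s\le t$ be the latest change. There are three cases.

1. If $s\le u$, charge the fresh copy launched at $u$. By Lemma 2, the expected total charge is at most $\bar B_u$.

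2. If $u<s\le\tau_n$, charge the first fresh copy launched at or after $s$. A change in round $s$ has probability $\lambda$ and produces a state with law $\Pi$. By Lemma 2, the expected charge for each $s$ is at most $\lambda\Pi B$. The total is at most $\lambda H\Pi B\le\Lambda$.

3. If $s>\tau_n$, partition $[s,2n)$ into at most $J$ blocks, using the binary expansion of $2n-s$ with the smaller blocks first. Charge the detector of the block containing $t$.

To bound the third case, fix $s$ and condition on $\mathcal F_{s-1}$, on the event $\tau_n<s\wedge\kappa$. The histories $h_v$, $v\in I_n$, are then fixed. The change in round $s$, the state it draws and the detector's index are independent of one another and of $\mathcal F_{s-1}$. By Lemma 2, the expected charge to each block is at most
$$
\frac{\lambda}{|I_n|}\sum_{v\in I_n}R(h_v).
$$
This holds even if earlier changes have corrupted the reference. Summing over the blocks, the at most $n$ values of $s$, and the stages, the third case contributes at most
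$$
4J\lambda\,\mathbb E\sum_{n:\,\tau_n<\kappa}\ \sum_{v\in I_n}R(h_v)\le8JQ_u/\eta .
$$
The last inequality holds because (c) has not occurred at the last opening before $\kappa$. Substituting the three bounds in (8),
$$
\mathbb E\sum_{t\text{ clear}}d_t\le4\bigl(\bar B_u+\Lambda+8JQ_u/\eta\bigr).\tag{9}
$$

*Step 4: The construction usually lasts through round $H$.* We have $\mathbb P(E_H^c)\le\eta^2+2\eta^3\le\eta$. The three stopping conditions are bounded as follows.

- By (5) with $f=\mathbf 1\{a^*\ne g\}$, condition (a) occurs with probability at most $2\eta$.
- Until (a) occurs, an arm other than $g$ is played with conditional probability at most $2\eta$. Let $S_t$ be the number of such plays minus the number of plays of $g$. Then $((1-2\eta)/(2\eta))^{S_t}$ is a supermartingale until (a) occurs. So (b) occurs before (a) with probability at most $2\eta/(1-2\eta)\le3\eta$.
- On $E_H$, the left side of (c) is at most $\lambda\sum_{v<H}R(h_v^\circ)$. Given $\mathcal G_u$, this has mean at most $Q_u$ on $G$. Thus $E_H$ and (c) both occur with probability at most $\eta$.

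With probability at least $1-7\eta$, therefore, $E_H$ holds and $\kappa=H+1$. On this event, the sums in (7) and (9) add up to $\sum_{t=1}^Hd_t$. By Markov's inequality, each exceeds $1/\eta$ times its bound with probability at most $\eta$. The total failure probability is at most $9\eta<1/10$. $\blacksquare$

Lemmas 3 and 4 hold from every stopping time. We can therefore apply them again after each failure, which also handles any number of changes.

**Lemma 5.** *Fix a round $w$, and let $\zeta$ be a stopping time with values in $[w,w+H)\cup\{\infty\}$. Then*
$$
\mathbb E\sum_{\zeta\le t<w+H}d_t\le C\bigl(KJ\Lambda+\mathbb P(\zeta<\infty)/H\bigr).
$$

*Proof:* Let $C_0$ be a constant that works in Lemmas 3 and 4, and set $u_0=\zeta$. Given $u_k<\infty$, let $u_{k+1}$ be the first $t\in[u_k,w+H)$ such that either

- $\sum_{s=u_k}^{t}d_s>C_0V_{u_k}$, or
- round $t$ is confident and round $u_k$ is not.

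Set $u_{k+1}=\infty$ if there is no such $t$ or if $u_k=\infty$. These are stopping times because $d_t$ is $\mathcal F_t$-measurable. By construction,
$$
\sum_{\zeta\le t<w+H}d_t\le C_0\sum_{k:\,u_k<\infty}V_{u_k}.
$$

If $u_k$ is confident, Lemma 4 gives $u_{k+1}=\infty$ with conditional probability at least $0.9$. Otherwise, Lemma 3 shows that $u_{k+1}$ is confident or infinite with conditional probability at least $0.9$. In both cases,
$$
\mathbb P(u_{k+2}=\infty\mid\mathcal F_{u_k})\ge0.81 .
$$
In particular, the sequence terminates almost surely. At most two indices satisfy $u_k<\infty=u_{k+2}$. Hence
$$
\mathbb E\sum_{k:\,u_k<\infty}V_{u_k}
\le\frac1{0.81}\,\mathbb E\sum_{k:\,u_k<\infty=u_{k+2}}V_{u_k}
\le3\,\mathbb E\Bigl[\mathbf 1\{\zeta<\infty\}\max_{w\le t<w+H}V_t\Bigr].
$$

It remains to bound the maxima over this window. The inequality $Q_t>x$ is equivalent to $\mathbb P(\Psi(\theta_t)>x\mid\mathcal F_t)>\eta^3$. Since $\theta_w$ has law $\Pi$, inequality (5) gives
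$$
\mathbb P(\max_tQ_t>x)\le2\eta^{-3}\Pi(\Psi>x),
\qquad\text{so}\qquad
\mathbb E\max_tQ_t\le2\eta^{-3}\Lambda .
$$
Similarly, $\mathbb P(\max_t\bar B_t>x)\le2\Lambda/x$. As $\bar B_t\le2H$,
$$
\mathbb E\bigl[\mathbf 1\{\zeta<\infty\}\max_t\bar B_t\bigr]
\le\frac{\mathbb P(\zeta<\infty)}H+\int_{1/H}^{2H}\frac{2\Lambda}x\,dx
\le\frac{\mathbb P(\zeta<\infty)}H+CJ\Lambda .
$$
The definition of $V_t$ completes the proof. $\blacksquare$

Finally, we combine these bounds.

**Theorem 1.** *There is a universal constant $C$ such that, for every model of Section II and every horizon $T\ge1$,*
$$
\mathcal M_T(\texttt{TS-2S})\le CK\ln(e/\lambda)\,\mathcal M_T^* .
$$
*In particular, this holds for ordinary TS with the exact posterior when $K=2$. If the gaps of all non-optimal arms lie in $[\underline\Delta,\overline\Delta]$, the same bound holds for expected regret with an additional factor $\overline\Delta/\underline\Delta$.*

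*Proof:* Since $\mathbb E[1-p_t(a_0)]=p_0$, inequalities (3) and (4) give $\mathcal M_T(\texttt{TS-2S})\le4p_0T$. This settles the case $p_0=0$. Together with (1), it also settles $H=0$, since then $T=1$ or $\lambda>\eta^3$.

Otherwise take $\pi$ from Lemma 1, and put $M=\mathcal M_{2H}(\pi)\ge p_0$. Fix a window $[w,w+H)$ and launch a copy at $w$ from the empty history. Let $\zeta$ be the first round $t$ of the window in which the copy requests an arm other than $a_0$, or in which $t>w$ and $A_{t-1}\ne a_0$. Set $\zeta=\infty$ if there is none.

Consider a second player who runs $\pi$ from round $w$, on the same states and the same potential outcomes. Since $\theta_w\sim\Pi$, this player makes at most $M$ expected mistakes in the window. Before $\zeta$, it has the same history as the copy and plays $a_0$. By (3),
$$
\mathbb E\sum_{w\le t<\zeta\wedge(w+H)}d_t\le2M .
$$

If $\zeta<\infty$, one of the two players selects an arm other than $a_0$ in the window. For `TS-2S`, this has probability at most $2Hp_0$, by (2). For the second player, it requires either a mistake or a round with $a_t^*\ne a_0$, so it has probability at most $M+Hp_0$. Thus $\mathbb P(\zeta<\infty)\le4HM$.

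Lemma 5 and $\Lambda\le4M$ now bound the expected sum of $d_t$ over the window by $CKJM$. Cover the horizon by $\lceil T/H\rceil$ windows, and apply (4), Lemma 1 and $J\le C\ln(e/\lambda)$. The regret statement follows from the comparison in Section II. $\blacksquare$

**Remark 1.** The theorem fails for general Markov changes, even with two arms. Let the state alternate at each change between *idle* and *active*. Each idle segment draws a uniform key $k\in\{1,2\}$. During it, arm 1 is optimal, both arms report "idle", and arm 2 also reports $k$. The following active segment has a uniformly drawn optimal arm $s$, and both arms report only whether $s=k$.

A player who tries to read the key once per idle segment makes $O(1)$ expected mistakes per change. TS plays arm 2 with probability at most $1/2$ in the first idle round, and with probability $\lambda/2$ in each later one. It therefore misses the key with probability at least $\frac12\cdot\frac23$. It then errs with probability $1/2$ throughout the active segment, so its long-run competitive ratio is $\Omega(1/\lambda)$.

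## V. Case Study 1: Changes Visible to the KS Test

Every detector-based policy yields a bound for `TS-2S`. We illustrate this with the KS test used in [1].

Let the rewards lie in $[0,1]$, with distribution functions $F_{\theta,a}$. Suppose that $a^*(\theta)$ maximizes a score $\rho(F_{\theta,a})$, where
$$
|\rho(F)-\rho(G)|\le\|F-G\|_\infty .
$$
After scaling, this includes the mean, mean-variance scores and conditional value at risk. Assume that the best score always exceeds the others by at least $\Delta\in(0,1]$.

For independent $\theta,\theta'\sim\Pi$, define
$$
\delta=\bigl\|F_{\theta,a^*(\theta)}-F_{\theta',a^*(\theta)}\bigr\|_\infty
$$
if $a^*(\theta')\ne a^*(\theta)$, and $\delta=1$ otherwise. Thus $\delta$ measures how visible a harmful change is on the previously optimal arm.

**Proposition 1.** *Under these assumptions, let $\ell=\ln(eK/\lambda)$ and $T\ge1/\lambda$. Then*
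$$
\frac{\mathcal M_T(\texttt{TS-2S})}{T}
\le CK\ell^2\min_{n\in\mathbb N,\ 1\le n\le1/\lambda}
\Bigl\{\frac K{n\Delta^2}+\lambda\,\mathbb E\min\{n,\delta^{-2}\}\Bigr\}.
$$

*Proof:* The claim is trivial if $\lambda>\eta^3$. Otherwise $H=\lfloor\eta^3/\lambda\rfloor\ge1$. Fix $n$, and put
$$
r(k)=\sqrt{4\ell/k},\qquad
m_0=\lceil17\ell/\Delta^2\rceil,\qquad
m=\min\{n,\lceil65\ell/\delta^2\rceil\},
$$
with $m=n$ if $\delta=0$.

We define $\pi$ in cycles. A cycle first samples each arm $m_0$ times and selects the arm with the best empirical score. It then monitors this arm for $n$ plays. It ends early if some split of the monitoring samples, into consecutive parts of sizes $k$ and $k'$, has KS distance greater than $r(k)+r(k')$.

The Dvoretzky–Kiefer–Wolfowitz–Massart inequality [20] states that the empirical distribution of $k$ i.i.d. samples satisfies $\mathbb P(\|\hat F_k-F\|_\infty>x)\le2e^{-2kx^2}$. Consider at most $2H$ steps with at most one change. By a union bound, except with probability $\lambda$, every string of $k$ consecutive outcomes of one arm in one state has error at most $r(k)$. The exceptional event costs at most $2H\lambda\le1$ in expectation.

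Outside this event, a cycle without a change selects the optimal arm and runs to completion. Hence
$$
B(\theta)\le B_0:=1+Km_0(1+2H/n).
$$

Now insert a change after step $v<H$. The remaining selection plays, the later cycles and the exceptional event together cost at most $2B_0$. It remains to count the monitoring mistakes in the current cycle. There are none if the change occurs during monitoring and preserves the optimal arm. There are at most $m$ if at least $m$ monitoring samples precede the change: for a harmful change with $m<n$, we have $4r(m)<\delta$, which forces an alarm.

At most $(1+H/n)(Km_0+m)$ values of $v$ remain, and each costs at most $n$. Since $\lambda H\le1$ and $\lambda n\le1$,
$$
\Lambda\le C(B_0+\mathbb Em)
\le C\ell\Bigl(\frac K{\lambda n\Delta^2}+\mathbb E\min\{n,\delta^{-2}\}\Bigr).
$$
Apply Lemma 5 with $\zeta=w$ to each of the $\lceil T/H\rceil\le C\lambda T$ windows, and use (4). $\blacksquare$

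For fixed $K$ and $\Delta$, the mistake rate is thus always $O(\sqrt\lambda\,\ell^2)$. It improves to $O(\lambda\ell^2)$ if $\delta$ is bounded away from zero, even when the mean of the monitored arm does not move.

## VI. Case Study 2: An Arm Whose Mean Never Changes

We now show why the uniform draw in `TS-2S` is needed. Let $\lambda\le1/100$ and $\sigma^2=\lambda^{-1/2}$. At each change, draw independently a uniform sign $s\in\{-1,1\}$ and a uniform $\xi\in(0,1)$. The three arms are as follows.

- Arm 1 pays $0$.
- Arm 2 pays a reward with law $\mathcal N(s,\sigma^2)$.
- Arm 3 pays $-2+\xi$ or $-2-\xi$ with equal probability.

The optimal arm is the one with the largest mean. The prior is a product across arms, and all positive gaps lie in $[1,3]$. Arm 3 is never optimal, so ordinary TS never plays it. However, its variance reveals every change.

**Proposition 2.** *In this model, for $T\ge1/\lambda$,*
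$$
\mathcal M_T(\mathrm{TS})\ge c\lambda^{1/4}T,
\qquad
\mathcal M_T^*\le C\lambda^{1/2}\ln(1/\lambda)\,T .
$$
*Consequently, $\mathcal M_T(\texttt{TS-2S})\le C\lambda^{1/2}\ln^2(1/\lambda)\,T$.*

*Proof:* For the lower bound, put $n=\lceil\lambda^{-3/4}\rceil$ and consider an interval of $2n\le1/\lambda$ rounds. The sign is a stationary Markov chain that flips with probability $\lambda/2$. Let *scenario $0$* be that the sign is negative throughout the interval. For $1\le v\le n$, let *scenario $v$* be that it is negative for the first $v$ rounds and positive afterward. Their probabilities are at least $1/4$ and $\lambda/8$, respectively. The history before the interval has the same law in all these scenarios.

Let $x$ be the expected number of plays of arm 2 in the interval under scenario $0$. If $x\ge\sigma^2/16$, the interval costs at least $\sigma^2/64$ expected mistakes.

Otherwise, the chain rule bounds the relative entropy of the history under scenario $0$ with respect to scenario $v$ by $2x/\sigma^2\le1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. By Markov's inequality, arm 2 is played fewer than $\sigma^2/4\le n/2$ times with probability at least $3/4$ in scenario $0$. The same event has probability at least $1/2$ in scenario $v$, where it causes at least $n/2$ mistakes. The interval then costs at least
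$$
n\cdot\frac\lambda8\cdot\frac12\cdot\frac n2\ge\frac{\sigma^2}{32}.
$$
Summing over $\lfloor T/(2n)\rfloor$ intervals proves the first inequality.

For the upper bound, let $k=\lceil\sigma^2\rceil$ and $m=\lceil2\sigma^2\ln(1/\lambda)\rceil$, and repeat the following cycle.

1. Play arm 3 once, which reveals $\xi$.
2. If $\xi$ is new, sample arm 2 exactly $m$ times. Select arm 2 if the sum is positive, and arm 1 otherwise.
3. Play the most recently selected arm $k$ times.

Step 1 costs at most $1+T/k$ mistakes in total. Each change triggers at most one test and spoils at most one execution of step 3, so it costs at most $m+k$. Almost surely, the schedule depends only on the change times, and every other round of step 3 relies on a test made in the current state. Such a test errs with probability at most $e^{-m/(2\sigma^2)}\le\lambda$. Hence
$$
\mathcal M_T^*\le1+T/k+(1+\lambda T)(m+k)+\lambda T
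\le C\lambda^{1/2}\ln(1/\lambda)\,T .
$$
The last claim follows from Theorem 1. $\blacksquare$

Thus the factor of two in [15] can become polynomial in $1/\lambda$ when independently drawn arms share their change times.

## VII. Conclusions and Future Work

For bandits with simultaneous independent resets and a known model, `TS-2S` is within a factor $O(K\ln(e/\lambda))$ of the optimal expected number of mistakes, for every prior and horizon. With two arms, no change detector therefore improves on exact TS by more than a logarithmic factor. With three arms, TS can lose a polynomial factor by ignoring an arm that reveals changes, and exploring uniformly upon disagreement removes this loss.

We have not optimized the constants, and we do not know whether the logarithm is necessary. It also remains open whether a comparably simple rule is competitive for regret when the ratio of the gaps is unbounded.
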